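# Strong Asymptotic Optimality Without a Model of the Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learner is strongly asymptotically optimal if its value converges to the optimal value with probability 1. In general environments, this guarantee has so far depended on a list of models that includes the truth. We show that no model is needed. Call the value lost by an action its *gap*. For every discount function, we construct one model-free agent that is strongly asymptotically optimal in every environment whose gaps agree with a computable function up to a constant factor. The observations, rewards and values may be uncomputable and impossible to learn to predict. We also characterize how loose the description of the gaps may be: for every tolerance, either our agent succeeds, or no agent can cope with even two candidate descriptions. With a bounded horizon, the agent's limiting suboptimality in *any* environment is at most a constant times the uniform distance from the gap function to the computable functions. This gives strong asymptotic optimality in continuous classes, with no Markov or ergodicity assumption.

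## 1 Introduction

> *"When solving a given problem, try to avoid solving a more general problem as an intermediate step."* –Vladimir Vapnik [1995]

The theory of general reinforcement learning has mostly gone against this advice. Its agents learn to act by first learning to predict everything they will see. Their guarantees therefore hold only if the whole environment is on a list that the agent has in advance. An agent might understand very well which of its actions are mistakes, and still have no guarantee, because the weather is not on the list. We ask how little an agent needs to be able to describe in order to become optimal.

We use the most demanding of the standard asymptotic criteria. An agent is *strongly asymptotically optimal* if, with probability 1, the difference between the optimal value and the value of its own policy tends to zero. Averaged criteria forgive rare mistakes, and this one does not.

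Lattimore and Hutter [2011] showed that deterministic policies cannot meet this criterion in the class of computable environments. Thompson sampling converges in mean in every countable class, but not almost surely [Leike et al., 2016]. Cohen, Catt and Hutter [2019] gave the first strongly asymptotically optimal agent for all computable environments, assuming a bounded horizon. They tentatively suggested that these two assumptions are minimal, and they asked about Q-learners with continuous hypothesis classes. Kim and Lee [2026] recently gave a model-free agent. It is asymptotically $\varepsilon$-optimal for a preset $\varepsilon$, under geometric or faster discounting, provided its class contains the true distribution of its own returns.

We replace these assumptions with one about *gaps*. The gap of an action is the amount by which it lowers the best attainable value. Our agent, the Auditing Reinforcement Learner (Aud), holds a countable list of guesses at the gap function, such as all computable functions. We prove the following.

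1. For every discount function, Aud is strongly asymptotically optimal whenever some guess is right up to a constant factor. More generally, we give a necessary and sufficient condition on how inaccurate the guess may be (Theorem 1).
2. In every environment, Aud eventually stops incurring any loss that a hypothesis on its list correctly certifies (Theorem 2).
3. With a bounded horizon, Aud has an error bound in every environment. It is strongly asymptotically optimal whenever the gap function is a uniform limit of guesses. This last property is unattainable for every unbounded horizon (Theorem 3).
4. For effectively enumerable lists, Aud can be run on a probabilistic Turing machine (Theorem 4).

A guess at the gaps assigns no probability to any observation, so there is no posterior and no information gain to pursue. The agent cannot even tell when a costly stretch of decisions is about to begin. Aud instead issues action-value forecasts against which a family of bettors cannot profit. When a guess disputes the forecasts, Aud occasionally runs a trial to settle the matter. This gives guarantees only on average. The main step of the proof plays these averages against each other, at a sequence of nearby thresholds, to show that serious disputes occur only finitely often.

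Several earlier results relax the need for a countable model class. Lattimore et al. [2013] bound the number of $\varepsilon$-errors in compact classes of models. Hutter [2014] and Majeed and Hutter [2018] study finite abstractions that preserve optimal action values, and the latter prove convergence of Q-learning when such an abstraction is given and sufficiently explored. Poland and Hutter [2005] compete with all computable strategies on average, and Elelimy et al. [2025] propose a related averaged criterion. Oesterheld et al. [2023] test hypotheses that promise more than the agent expects, for myopic decisions. To our knowledge, no earlier result obtains strong asymptotic optimality from an assumption on gaps alone.

We borrow several ideas. Modeling only the gaps goes back to Murphy [2003] and Robins [2004], who work with independent finite trajectories. Our forecasts use defensive forecasting [Vovk et al., 2005; Kakade and Foster, 2004], with the quadratic potential of Blackwell [1956]; logical induction [Garrabrant et al., 2016] is a relative. Exploration that can be broken off at any step comes from Cohen et al. [2019]. We also use per-decision importance weights [Precup et al., 2000], the cumulative-sum statistic of Page [1954], and a threshold iteration in the style of De Giorgi [1957].

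Section 2 fixes notation and Section 3 defines Aud. Section 4 proves the main theorem. Section 5 treats continuous classes and computation. Appendix A lists the notation, and Appendix B proves the lemmas.

## 2 Notation

Actions come from a finite set $\mathcal A\supseteq\{0,1\}$, observations from a finite set $\mathcal O$, and rewards from $\mathcal R=[0,1]\cap\mathbb Q$. Put $\mathcal H=\mathcal A\times\mathcal O\times\mathcal R$, and let $h_{<t}\in\mathcal H^{t-1}$ be the history before step $t$. A policy maps histories to distributions over actions. An environment $\mu$ is *any* map from a history and an action to a distribution over $\mathcal O\times\mathcal R$. We write $x^+=\max\{x,0\}$.

A discount function is a sequence $\gamma_t\ge0$ with $0<\Gamma_t:=\sum_{k\ge t}\gamma_k<\infty$ for all $t$. Define

$$V^\pi_\mu(h_{<t}):=\frac1{\Gamma_t}\mathbb E^\pi_\mu\Big[\sum_{k\ge t}\gamma_kr_k\Bigm|h_{<t}\Big],\qquad V^*_\mu:=\sup_\pi V^\pi_\mu,$$

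$$Q^*_\mu(h_{<t},a):=\frac1{\Gamma_t}\mathbb E_\mu\big[\gamma_tr_t+\Gamma_{t+1}V^*_\mu(h_{<t+1})\bigm|h_{<t},a\big].$$

Then $V^*_\mu(h)=\max_aQ^*_\mu(h,a)$. The *gap function* is

$$\Delta_\mu(h,a):=V^*_\mu(h)-Q^*_\mu(h,a)\in[0,1].$$

Along a history we abbreviate $\Delta_t=\Delta_\mu(h_{<t},a_t)$, $V^*_t=V^*_\mu(h_{<t})$, and so on. For a sequence $x$, let $\langle x\rangle_t:=\sum_{s\ge t}(\Gamma_s/\Gamma_t)x_s$. Telescoping the definition of $Q^*$ gives the performance difference identity [Kakade and Langford, 2002]:

$$V^*_t-V^\pi_t=\mathbb E^\pi_\mu[\langle\Delta\rangle_t\mid h_{<t}].\tag{1}$$

The policy $\pi$ is *strongly asymptotically optimal* in $\mu$ if this quantity tends to $0$ with probability 1 when $\pi$ interacts with $\mu$.

Let $e(t):=\lfloor\log_2(\Gamma_1/\Gamma_t)\rfloor$. An *epoch* is a maximal set of steps with the same $e(t)$. Epochs are finite intervals, and

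$$2^{-k-1}<\Gamma_s/\Gamma_t<2^{1-k}\qquad\text{when }e(s)-e(t)=k.\tag{2}$$

The horizon is *bounded* if $H:=\sup_t\sum_{s\ge t}\Gamma_s/\Gamma_t$ is finite. By (2), this holds exactly when epochs have bounded length, and it agrees with the definition of Cohen et al. For $\gamma_t=\gamma^t$, we have $H=1/(1-\gamma)$. We assume a bounded horizon only where we say so.

We use two standard facts about a filtration $(\mathcal G_t)$ [Durrett, 2019, Chapter 4].

- *Hunt's lemma.* If $Z_t$ are uniformly bounded and $Z_t\to0$ almost surely, then $\mathbb E[Z_t\mid\mathcal G_t]\to0$ almost surely. The $Z_t$ need not be adapted.
- *Lévy's Borel–Cantelli lemma.* For events $A_t\in\mathcal G_{t+1}$, almost surely infinitely many occur if and only if $\sum_t\mathrm P(A_t\mid\mathcal G_t)=\infty$.

## 3 Auditing Reinforcement Learner

We describe Aud's hypotheses, then how it acts given forecasts, and finally how it chooses the forecasts.

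**Definition 1.** A *claim* is a pair $(f,\sigma)$ of a function $f:\mathcal H^*\times\mathcal A\to[0,1]$ and a policy $\sigma$. It is *sound* in $\mu$ if

$$f(h,a)\le\big(V^\sigma_\mu(h)-Q^*_\mu(h,a)\big)^+\qquad\text{for all }h,a.$$

Where $f(h,a)>0$, the claim says that following $\sigma$ beats taking $a$ by at least $f(h,a)$. Elsewhere it says nothing.

Fix a countable family $\mathcal F$ of functions $\mathcal H^*\times\mathcal A\to[0,1]$. The default is all computable ones. Let $\sigma_f$ take the first action minimizing $f(h,\cdot)$. Aud is built from any countable set $\mathcal C$ of claims that includes

$$\big((f-\alpha)^+,\sigma_f\big)\qquad\text{for all }f\in\mathcal F\text{ and rational }\alpha\ge0.\tag{3}$$

A *forecast* is a pair $(q,g)$, where $q\in[0,1]^{\mathcal A}$ and $g$ is a distribution on $\mathcal A$. Let $K$ be the set of such pairs. Aud's forecast $(q_t,g_t)$ will be a function of $h_{<t}$ alone, so $g$ is itself a policy. Put $v_t:=\max_aq_t(a)$. We will arrange that $g_t$ is supported on maximizers of $q_t$.

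An action $a$ sampled from a claim's policy carries the *charge* $v_t-q_t(a)$. An action sampled from $g_t$ carries charge $0$. So the charge of an action is its gap according to the forecast.

Aud explores through *trials*. A trial has a *level* $\ell\ge2$ and a policy, which is either a claim's policy or $g$. At most one trial is in force at a time, and initially there is none. Actions come from the following subroutine.

> **Draw.** If a trial of level $\ell$ is in force, sample an action from its policy, and let $d$ be the charge. With probability $\ell^{-d}$ return this action, and otherwise abandon the trial. If no trial is in force, or it has just been abandoned, return a sample from $g_t$.

At step $t$, Aud first draws a *proposal* $\tilde a_t$, with charge $\tilde d_t$. It may then *launch* a new trial and draw again. The executed action is $a_t$, its charge is $d_t$, and $L_t$ is the indicator of a launch. A trial *plays* step $t$ if $a_t$ is a retained sample of that trial. Time is divided into *periods*: a period ends with each launch step and with the last step of each epoch.

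Launches are requested by auditors. Enumerate the triples $(f,\sigma,\delta)$ with $(f,\sigma)\in\mathcal C$ and rational $\delta\in(0,\frac12)$. For each $\ell\ge2$, each of the first $\ell$ triples has one auditor of level $\ell$.

**Definition 2.** Write $\tilde f_t=f(h_{<t},\tilde a_t)$. In a period with first step $t_0$, the *auditor* of level $\ell$ for $(f,\sigma,\delta)$ computes

$$X_t:=\min\Big\{1,\Big(X_{t-1}+\frac{\Gamma_t}{\Gamma_{t_0}}(\tilde f_t-2\tilde d_t)\Big)^+\Big\},$$

restarting from $0$ in each period. The *peak* of a period is its largest $X_t$. Let

$$\theta_\ell:=\delta(1+1/\ell),\qquad N_\ell:=\ell^{40}.$$

If fewer than $N_\ell$ earlier periods had peak above $\theta_\ell$, put $b_t:=(X_t-\theta_\ell)^+$. Otherwise put $b_t:=0$. Finally, put

$$\beta_t:=\frac{\Gamma_t}{\Gamma_{t_0}}b_t,\qquad c_t:=\beta_t-\frac{\Gamma_t}{\Gamma_{t-1}}\beta_{t-1},\qquad c_1:=\beta_1.$$

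The statistic $X$ grows when the claim reports losses that the forecasts do not acknowledge. It is the same at every level. In formulas about a single period, we read $X_{t_0-1}$ and $b_{t_0-1}$ as $0$. The term $\beta_{t-1}$ in $c_t$ always has its actual value.

> **Algorithm 1: Step $t$ of Aud**
>
> 1. Obtain the forecast $(q_t,g_t)$, and set $\tilde a_t\leftarrow$ Draw.
> 2. Select at most one auditor, each with probability $\ell^{-9}|c_t|$ for its own $\ell$ and $c_t$.
> 3. If none is selected, set $a_t\leftarrow\tilde a_t$.
> 4. Otherwise, replace any current trial by a new one of that auditor's level. Its policy is $\sigma$ if $c_t>0$ and $g$ if $c_t<0$. Set $a_t\leftarrow$ Draw.
> 5. Execute $a_t$. End the trial in force if the charges of the steps it has played total at least $1$.

Let $\Lambda_t$ be the sum of the probabilities in line 2. Lemma 1 shows that $\Lambda_t\le\frac14$.

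It remains to choose the forecasts. Their Bellman residual is

$$z_t:=\frac{\gamma_tr_t+\Gamma_{t+1}v_{t+1}}{\Gamma_t}-q_t(a_t)\in[-1,1].$$

**Definition 3.** Each auditor has two *accounts*. An account places a stake $u_t$ at each step, gains $u_tz_t$, and divides time into consecutive *blocks*.

- The *direct account* stakes $\beta_t$. Its blocks are the periods.
- The *trial account* starts a new block at each launch by this auditor. If the trial launched at $\tau$ plays step $t$, the account stakes $\operatorname{sgn}(c_\tau)R_t\Gamma_t/\Gamma_\tau$, where
$$R_t:=\prod_{s=\tau}^t\ell^{d_s}\prod_{s=\tau+1}^t(1-\Lambda_s)^{-1}.$$
At other steps it stakes $0$.

Put $B_\ell:=24\ell^2$. An account $j$ of level $\ell$ has weight $w_j:=(\ell^3N_\ell B_\ell^2)^{-1}$. Let $S^-_{j,t}$ be its total gain in the blocks before the one containing $t$. The *combined stake* is

$$U_t:=\sum_jw_jS^-_{j,t}u_{j,t}.$$

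A *record* lists the outcomes of Aud's random draws, including the auditor and sign of each launch. There are countably many records through step $t$. Given a history and forecasts, the *weight* of a record is the product of the probabilities of its draws.

We define forecasts by recursion on the length of $h_{<t}$. Suppose they are fixed at its proper prefixes, and let $(q,g)\in K$ be a candidate for step $t$. Let $F_a(q,g)$ be the weighted sum of $U_t$ over all records whose executed actions are those of $h_{<t}$ followed by $a$. Aud chooses a pair such that

$$g\text{ is supported on }\arg\max q,\qquad F_a(q,g)\,(y-q(a))\le0\quad\text{for all }a\in\mathcal A,\ y\in[0,1].\tag{4}$$

Lemma 2 shows that one exists. Because $F$ sums over records, the forecast depends only on the history.

Aud's policy $\pi^\dagger(a\mid h_{<t})$ is the conditional probability that Algorithm 1 executes $a$, given $h_{<t}$. This is a ratio of sums of record weights, so it does not depend on the environment. It is arbitrary on histories of weight zero. From now on, $\mathrm P$ and $\mathbb E$ refer to the joint law of history and record in $\mu$, whose history marginal is that of $\pi^\dagger$ in $\mu$.

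## 4 Strong Asymptotic Optimality

We first say what it means for a guess to describe the gaps roughly.

**Definition 4.** A *tolerance* $\varphi$ is a sequence of functions $\varphi_t:[0,1]\to[0,1]$ with $\varphi_t(0)=0$ and $\varphi_t(x)\ge x$. Let $\mathcal M(\mathcal F,\varphi)$ be the class of environments $\mu$ for which some $f\in\mathcal F$ satisfies

$$f(h_{<t},a)\le\Delta_\mu(h_{<t},a)\le\varphi_t\big(f(h_{<t},a)\big)\qquad\text{for all }h_{<t},a.$$

The tolerance is *tight* if for every $\varepsilon>0$ there is $\delta>0$ such that, for all but finitely many epochs $E$ and all $x\in[0,1]^E$,

$$\sum_{t\in E}x_t\le\delta\quad\Longrightarrow\quad\sum_{t\in E}\varphi_t(x_t)\le\varepsilon.$$

**Theorem 1 (Strong Asymptotic Optimality).** *Fix any discount function and any tolerance $\varphi$.*

*(a) If $\varphi$ is tight, then for every countable $\mathcal F$ and every $\mu\in\mathcal M(\mathcal F,\varphi)$,*

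$$V^*_\mu(h_{<t})-V^{\pi^\dagger}_\mu(h_{<t})\to0\quad\text{with probability 1}.$$

*(b) If $\varphi$ is not tight, there is a family $\mathcal F$ of two functions such that no policy is strongly asymptotically optimal in all of $\mathcal M(\mathcal F,\varphi)$.*

Aud does not depend on $\varphi$, so one agent serves all tight tolerances. Here are some consequences.

- **Constant factors suffice.** The tolerance $\min\{1,Cx\}$ is tight. The computable functions are closed under rational scaling. So the default agent succeeds whenever $f/C\le\Delta_\mu\le Cf$ for some computable $f$ and some unknown $C$.
- **Growing factors do not.** If $C_t\ge1$ is unbounded, however slowly it grows, then $\min\{1,C_tx\}$ is not tight.
- **A good policy with a margin suffices.** Suppose a computable deterministic policy $\sigma$ satisfies $\Delta_\mu(h,a)\ge\eta>0$ whenever $a\ne\sigma(h)$. Then $f=\mathbf 1\{a\ne\sigma(h)\}$ is right up to a constant factor.
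- **A good policy alone does not.** The tolerance $\mathbf 1\{x>0\}$ is not tight. Narrowing the sets of optimal actions down to two candidate descriptions is therefore not enough.
- **Model classes are a special case.** For a countable class $\mathcal M$, take $\mathcal F=\{\Delta_\nu:\nu\in\mathcal M\}$. This recovers the guarantee of Cohen et al. without their bound on the horizon.

The theorem goes beyond anything that learning to predict could deliver. For a simple example, let $(o_t)$ and $(y_t)$ be arbitrary binary sequences, let $\sigma$ be an unknown computable deterministic policy, and let $r_t=\frac12(y_t+\mathbf 1\{a_t=\sigma(h_{<t})\})$. No predictor learns the observations or rewards in all these environments. Yet they have only countably many gap functions.

We derive part (a) from a statement that places no condition on the environment.

**Theorem 2 (Certified Losses Vanish).** *For every discount function, every environment $\mu$, and every claim $(f,\sigma)\in\mathcal C$ that is sound in $\mu$,*

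$$\mathbb E[\langle f\rangle_t\mid h_{<t}]\to0\quad\text{with probability 1},\qquad\text{where }f_s:=f(h_{<s},a_s).$$

We need five lemmas, all proved in Appendix B. The first collects deterministic bounds.

**Lemma 1.** *(a) For arbitrary forecasts, every period satisfies $\sum\tilde d_t\le2$, $\sum d_t\le3$ and $\sum\Lambda_t\le\frac14$, and $\sum|c_t|\le10$ for each auditor. An auditor of level $\ell$ has $c_t\ne0$ in at most $2N_\ell$ periods. Each of its accounts has stakes bounded by $B_\ell$ in absolute value, and nonzero in at most $2N_\ell$ blocks.*

*(b) If each $g_t$ is supported on $\arg\max q_t$, then the partial gains within any block of such an account converge and are bounded by $B_\ell$ in absolute value.*

The second says that the accounts behave almost as if the residuals were noise.

**Lemma 2.** *A forecast satisfying (4) exists at every history. In every environment, the total gain $S$ of an account of level $\ell$ satisfies $\mathbb E S^2\le3\ell^3N_\ell B_\ell^2$.*

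Next come moment bounds for the true gaps and residuals. Let $\mathcal I_t$ be generated by the history and record before step $t$. Let $\mathcal I_t^+$ also include Aud's draws at step $t$. Put

$$z^*_t:=\frac{\gamma_tr_t+\Gamma_{t+1}V^*_{t+1}}{\Gamma_t}-Q^*_\mu(h_{<t},a_t),\qquad\text{so that }\mathbb E[z_t^*\mid\mathcal I_t^+]=0.$$

**Lemma 3.** *For every $t$,*

$$\mathbb E[\langle\Delta\rangle_t^2\mid\mathcal I_t]\le3,\qquad\mathbb E\Big[\sum_{s\ge t,\ e(s)=e(t)}(z^*_s)^2\Bigm|\mathcal I_t^+\Big]\le32.$$

By Aud's own forecasts, exploration eventually costs nothing. This holds even in the middle of a trial, since a trial is abandoned at a rate proportional to its charges.

**Lemma 4.** $\mathbb E[\langle d+L\rangle_t\mid h_{<t}]\to0$ *with probability 1.*

The last lemma compares charges with true gaps. Up to residuals, $\Delta_t-d_t$ is the decrease in the forecast error $V^*-v$. Summing by parts turns $\sum\beta_t(\Delta_t-d_t)$ into $\sum c_t(V^*_t-v_t)$, and the trials are designed to bound this sum.

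**Lemma 5.** *Fix a triple $(f,\sigma,\delta)$, sound or not, and let $\beta,c$ belong to its auditor of level $\ell$. With probability 1, as $\ell\to\infty$,*

$$\sum_t\beta_t\big(\Delta_\mu(h_{<t},\tilde a_t)-\tilde d_t\big)\le\sum_tc_t^+\,(V^*_t-V^\sigma_t)+o(\ell^{35}).$$

**Proof of Theorem 2.** Fix a rational $\delta\in(0,\frac12)$ and consider the auditors of $(f,\sigma,\delta)$.

*Step 1: an upper bound from soundness.* We claim that

$$\beta_t\tilde f_t\le\beta_t\Delta_\mu(h_{<t},\tilde a_t)-c_t^+(V^*_t-V^\sigma_t).$$

If $\tilde f_t>0$, soundness gives $\tilde f_t\le\Delta_\mu(h_{<t},\tilde a_t)-(V^*_t-V^\sigma_t)$, and the claim follows from $c_t^+\le\beta_t$. If $\tilde f_t=0$, then $X_t\le X_{t-1}$, so $c_t\le0$ and the right side is nonnegative. Lemma 5 now gives, with probability 1,

$$\sum_t\beta_t(\tilde f_t-\tilde d_t)\le o(\ell^{35}).\tag{5}$$

*Step 2: a lower bound in each period.* Fix a period $P$. If $b_t>0$, then

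$$\beta_t(\tilde f_t-2\tilde d_t)\overset{(a)}{\ge}b_t(X_t-X_{t-1})\overset{(b)}{\ge}b_t(b_t-b_{t-1})\ge\tfrac12(b_t^2-b_{t-1}^2).$$

Here (a) holds because $X_t>0$, so $X_t$ was not clipped from below. Inequality (b) holds because $X_t=b_t+\theta_\ell$ and $X_{t-1}\le b_{t-1}+\theta_\ell$. The inequality between the outer terms is also true when $b_t=0$.

Summing over all of $P$ gives $\sum_P\beta_t(\tilde f_t-2\tilde d_t)\ge0$. Summing up to the step where $b_t$ is largest gives $\sum_P\beta_t\tilde f_t\ge\frac12\max_Pb_t^2$. The average of these two inequalities is

$$\sum_{t\in P}\beta_t(\tilde f_t-\tilde d_t)\ge\tfrac14\max_{t\in P}b_t^2.\tag{6}$$

*Step 3: only finitely many periods have a high peak.* Call a period *$\ell$-high* if its peak exceeds $\theta_\ell$. The thresholds decrease, so every $(\ell-1)$-high period is $\ell$-high. The auditor of level $\ell$ uses $b_t=(X_t-\theta_\ell)^+$ in the first $N_\ell$ periods that are $\ell$-high. By (6), each of these that is also $(\ell-1)$-high contributes at least

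$$\tfrac14(\theta_{\ell-1}-\theta_\ell)^2\ge\frac{\delta^2}{4\ell^4}$$

to the sum in (5). No period contributes a negative amount, so there are $o(\ell^{39})$ such periods. Thus, with probability 1, there is an $\ell_0\ge2$ such that for all $\ell>\ell_0$,

$$\text{at most }N_{\ell-1}\text{ of the first }N_\ell\ \ \ell\text{-high periods are }(\ell-1)\text{-high}.\tag{7}$$

Fix any $n$, and let $n_\ell$ count the $\ell$-high periods among the first $n$ periods. For large $\ell$ we have $n_\ell\le n\le N_\ell$. By (7), $n_\ell\le N_\ell$ implies $n_{\ell-1}\le N_{\ell-1}$ whenever $\ell>\ell_0$. Descending, we get $n_{\ell_0}\le N_{\ell_0}$. This bound does not depend on $n$. Since $\theta_{\ell_0}<2\delta$, only finitely many periods have peak above $2\delta$.

*Step 4: conclusion.* Take $t$ so large that every period meeting $[t,\infty)$ has peak at most $2\delta<1$. In such a period, $X$ is never clipped from above. Its non-launch steps from $t$ on form an interval $I$, on which the proposals are executed. Hence

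$$\sum_{s\in I}\Gamma_s(f_s-2d_s)\le2\delta\,\Gamma_{t_0}.$$

Summing over the periods $P$ that meet $[t,\infty)$,

$$\langle f\rangle_t\overset{(a)}{\le}2\langle d\rangle_t+\langle L\rangle_t+2\delta\sum_P\frac{\Gamma_{t_0(P)}}{\Gamma_t}\overset{(b)}{\le}2\langle d\rangle_t+\langle L\rangle_t+2\delta\big(4+\langle L\rangle_t\big)\le8\delta+2\langle d+L\rangle_t.$$

Inequality (a) uses $f_s\le1$ at launch steps. For (b), use (2). The period containing $t$ contributes at most $2$, and the periods that open later epochs contribute at most $2$ together. A period that follows a launch at $s\ge t$ contributes at most $\Gamma_s/\Gamma_t$.

Let $A_t$ be the event that $\langle f\rangle_t>8\delta+2\langle d+L\rangle_t$. We have shown that $\mathbf 1_{A_t}\to0$ with probability 1. Soundness implies $f\le\Delta_\mu$, so Lemma 3 and the Cauchy–Schwarz inequality give

$$\mathbb E[\langle f\rangle_t\mid h_{<t}]\le8\delta+2\,\mathbb E[\langle d+L\rangle_t\mid h_{<t}]+\sqrt{3\,\mathrm P(A_t\mid h_{<t})}.$$

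The last two terms tend to $0$ by Lemma 4 and Hunt's lemma. Let $\delta\to0$ through the rationals. ∎

For the converse we hide a few large gaps among many small ones.

**Lemma 6.** *Let $0<\varepsilon\le\frac18$, let $E_1,E_2,\dots$ be distinct epochs, and let $0\le x_t\le y_t$ satisfy $\sum_{E_k}x_t\to0$ and $\sum_{E_k}y_t=\varepsilon$. After passing to a subsequence of the epochs, there are environments $\mu_{i,Z}$, for $i\in\{0,1\}$ and $Z\subseteq\mathbb N$, with*

$$\Delta_{\mu_{i,Z}}(h_{<t},a)=\mathbf 1\{a\ne i\}\cdot\begin{cases}y_t&t\in E_k,\ k\in Z,\\x_t&t\in E_k,\ k\notin Z,\\0&\text{otherwise},\end{cases}$$

*such that no policy is strongly asymptotically optimal in all of them.*

**Proof of Theorem 1.** (a) Let $f\in\mathcal F$ satisfy Definition 4 for $\mu$. Since $f\le\Delta_\mu$, we have $\min_af(h,a)=0$. Since $\varphi_t(0)=0$, the policy $\sigma_f$ takes only actions of gap $0$, so it is optimal by (1). Thus $(f,\sigma_f)$ is sound, and Theorem 2 applies.

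Fix $\varepsilon>0$ and $m\ge1$, and take $\delta$ from the definition of tightness. Let $t$ be large, and suppose that $\langle f\rangle_t\le2^{-m}\delta$. Consider each epoch with index from $e(t)$ to $e(t)+m-1$. By (2), the $f_s$ with $s\ge t$ in that epoch sum to at most $\delta$. So the corresponding $\Delta_s$ sum to at most $\varepsilon$. Together these epochs contribute at most $4\varepsilon$ to $\langle\Delta\rangle_t$.

In any case, the later epochs contribute at most $2^{1-m}$ in expectation, by (1) and (2). With Lemma 3, we obtain

$$V^*_t-V^{\pi^\dagger}_t\le4\varepsilon+2^{1-m}+\sqrt{3\,\mathrm P\big(\langle f\rangle_t>2^{-m}\delta\bigm|h_{<t}\big)}.$$

The last term tends to $0$ by Theorem 2 and Markov's inequality. Let $\varepsilon\to0$ and $m\to\infty$.

(b) Since $\varphi$ is not tight, there are $\varepsilon\in(0,\frac18]$, distinct epochs $E_k$, and numbers $x_t$ with $\varepsilon\ge\sum_{E_k}x_t\to0$ and $\sum_{E_k}\varphi_t(x_t)>\varepsilon$. Choose $y_t\in[x_t,\varphi_t(x_t)]$ with $\sum_{E_k}y_t=\varepsilon$, and apply Lemma 6. Set $x_t=0$ outside the retained epochs, and let $f^{(i)}(h_{<t},a):=x_t\mathbf 1\{a\ne i\}$. Every $\mu_{i,Z}$ lies in $\mathcal M(\{f^{(0)},f^{(1)}\},\varphi)$. ∎

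As with all results of this kind, optimality is measured from the history the agent has actually reached. An early trial can lead into a trap, and the theorem does not protect against that.

## 5 Continuous Classes and Computation

A continuous class, such as a neural network with real weights, can be approximated by a countable family. With a bounded horizon, approximation is enough. Below, $\|\cdot\|_\infty$ is the supremum over all histories and actions.

**Theorem 3.** *(a) If the horizon is bounded, then in every environment $\mu$, with probability 1,*

$$\limsup_{t\to\infty}\big(V^*_t-V^{\pi^\dagger}_t\big)\le2H(H+1)\inf_{f\in\mathcal F}\|f-\Delta_\mu\|_\infty.$$

*(b) If the horizon is unbounded, there is a class of environments whose gap functions are uniform limits from a countable family, and in which no policy is strongly asymptotically optimal.*

**Proof.** (a) Suppose $f\in\mathcal F$ and $\|f-\Delta_\mu\|_\infty\le\varepsilon$. The actions of $\sigma_f$ have gap at most $2\varepsilon$, so $V^*_\mu-V^{\sigma_f}_\mu\le2H\varepsilon$ by (1). Therefore

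$$V^{\sigma_f}_\mu(h)-Q^*_\mu(h,a)\ge f(h,a)-(2H+1)\varepsilon.$$

For rational $\alpha\ge(2H+1)\varepsilon$, the claim $((f-\alpha)^+,\sigma_f)$ is thus sound. Also $\Delta_\mu\le(f-\alpha)^++\alpha+\varepsilon$. By (1) and Theorem 2, the limit superior is at most $H(\alpha+\varepsilon)$. Take the infimum over $\alpha$, and then over $f$.

(b) Choose epochs with $|E_k|\to\infty$. Apply Lemma 6 with $x_t=0$ and $y_t=1/(8|E_k|)$ on $E_k$. Since $y_t\to0$, every $\Delta_{\mu_{i,Z}}$ is a uniform limit of the countably many gap functions with finite $Z$. ∎

So every class with a uniformly separable set of gap functions admits a strongly asymptotically optimal policy *if and only if* the horizon is bounded. The boundary that Cohen et al. suspected for computable environments does appear for continuous classes.

For example, suppose the horizon is bounded and $\Delta_\mu(h,a)=\psi_a(\phi(h))$, where $\phi:\mathcal H^*\to[0,1]^n$ is computable and each $\psi_a$ is continuous. Clipped rational polynomials in $\phi$ approximate $\Delta_\mu$ uniformly. The default agent is therefore strongly asymptotically optimal, without being told $n$, $\phi$ or $\psi$. The features need not be Markov, stationary or recurrent. This covers all finite MDPs with real parameters under geometric discounting. It also covers every environment with a computable finite abstraction that preserves optimal action values.

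The default agent is not computable, as the total computable functions cannot be effectively listed. With an effective list, the construction can be carried out by a machine.

**Theorem 4.** *Suppose that $t\mapsto\Gamma_t$ and an enumeration of $\mathcal F$ are exactly computable with rational values, and that $\mathcal C$ consists of the claims in (3). Then Theorems 1(a), 2 and 3(a) hold for a version of Aud that runs on a probabilistic Turing machine and completes each step with probability 1.*

**Proof.** Use rational forecasts. All charges and auditor variables are then rational, so the comparisons in Definition 2 and Algorithm 1 are decidable. Record weights and combined stakes are computable reals, since the series defining $\Lambda_t$ and $U_t$ have explicit tail bounds. Records through step $t$ with a launch of level above $m$ have total weight at most $10t\sum_{\ell>m}\ell^{-8}$. So $F_a$ is computable at rational pairs.

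Search the rational pairs with $g$ supported on $\arg\max q$, in parallel, until one is found with

$$F_a(q,g)\,(y-q(a))<\tfrac15(2|\mathcal A|)^{-t}\qquad\text{for all }a\in\mathcal A,\ y\in\{0,1\}.$$

The search halts, because $F$ is continuous and a solution of (4) is a limit of such rational pairs. The inequality extends to $y\in[0,1]$ by linearity. In the proof of Lemma 2 we now have $\mathbb E[U_tz_t]\le2^{-t}/5$. This raises the constant $2.6$ there to at most $3$, so the lemma's bound stands. No other proof uses the inequality in (4). Finally, sampling from computable probabilities halts with probability 1. ∎

For instance, $\mathcal F$ can be all rational-valued polynomial-time functions. The environment may still be uncomputable. We make no claim of efficiency.

## 6 Conclusion

Strong asymptotic optimality does not require a model of the environment, of the values, or of the agent's own returns. A rough description of what each action costs is enough, and tightness says exactly which tolerances are allowed. With a bounded horizon, one agent has an error bound in every environment and becomes exactly optimal in continuous classes.

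Two questions remain. The first concerns rates, since our exponents were chosen for convenience and give no useful finite-time bound. The second is whether the forecasting step can be made efficient for structured families of gap functions.

## References

- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.
- M. K. Cohen, E. Catt and M. Hutter. A strongly asymptotically optimal agent in general environments. *IJCAI*, 2019. arXiv:1903.01021.
- E. De Giorgi. Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari. *Mem. Accad. Sci. Torino*, 1957.
- R. Durrett. *Probability: Theory and Examples*, 5th edition. Cambridge University Press, 2019.
- E. Elelimy, D. Szepesvari, M. White and M. Bowling. Rethinking the foundations for continual reinforcement learning. 2025. arXiv:2504.08161.
- S. Garrabrant, T. Benson-Tilsen, A. Critch, N. Soares and J. Taylor. Logical induction. 2016. arXiv:1609.03543.
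- M. Hutter. Extreme state aggregation beyond MDPs. *ALT*, 2014. arXiv:1407.3341.
- S. Kakade and D. Foster. Deterministic calibration and Nash equilibrium. *COLT*, 2004.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Y. Kim and J. Lee. A model-free universal AI. 2026. arXiv:2602.23242.
- T. Lattimore and M. Hutter. Asymptotically optimal agents. *ALT*, 2011. arXiv:1107.5537.
- T. Lattimore, M. Hutter and P. Sunehag. The sample-complexity of general reinforcement learning. *ICML*, 2013. arXiv:1308.4828.
- J. Leike, T. Lattimore, L. Orseau and M. Hutter. Thompson sampling is asymptotically optimal in general environments. *UAI*, 2016. arXiv:1602.07905.
- S. J. Majeed and M. Hutter. On Q-learning convergence for non-Markov decision processes. *IJCAI*, 2018.
- S. A. Murphy. Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society B*, 2003.
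- C. Oesterheld, A. Demski and V. Conitzer. A theory of bounded inductive rationality. *TARK*, 2023. arXiv:2307.05068.
- E. S. Page. Continuous inspection schemes. *Biometrika*, 1954.
- J. Poland and M. Hutter. Defensive universal learning with experts. *ALT*, 2005. arXiv:cs/0507044.
- D. Precup, R. Sutton and S. Singh. Eligibility traces for off-policy policy evaluation. *ICML*, 2000.
- J. M. Robins. Optimal structural nested models for optimal sequential decisions. *Second Seattle Symposium in Biostatistics*, 2004.
- V. Vapnik. *The Nature of Statistical Learning Theory*. Springer, 1995.
- V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

## Appendix A: Definitions and Notation

| Symbol | Meaning |
|---|---|
| $\Delta_\mu$ | gap function $V^*_\mu-Q^*_\mu$ |
| $\langle x\rangle_t$ | $\sum_{s\ge t}(\Gamma_s/\Gamma_t)x_s$ |
| $e(t)$, $t_0$ | epoch index; first step of the current period |
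| $(f,\sigma)$ | claim |
| $q_t,\ g_t,\ v_t$ | forecast action values, greedy distribution, $\max_aq_t(a)$ |
| $\tilde a_t,\ \tilde d_t$ | proposal and its charge |
| $a_t,\ d_t$ | executed action and its charge |
| $L_t,\ \Lambda_t$ | launch indicator and launch probability |
| $z_t,\ z_t^*$ | forecast and true Bellman residuals |
| $X_t,\ b_t,\ \beta_t,\ c_t$ | auditor variables (Definition 2) |
| $\theta_\ell,\ N_\ell,\ B_\ell$ | $\delta(1+1/\ell)$, $\ell^{40}$, $24\ell^2$ |
| $R_t,\ U_t$ | importance weight; combined stake |
| $\mathcal I_t,\ \mathcal I_t^+$ | information before and after Aud's draws at step $t$ |

## Appendix B: Proofs of Lemmas

When each $g_k$ is supported on maximizers, $d_k=v_k-q_k(a_k)$. The residuals then telescope:

$$\sum_{k=s}^t\Gamma_kz_k=\Big[\sum_{k=s}^t\gamma_kr_k+\Gamma_{t+1}v_{t+1}-\Gamma_sv_s\Big]+\sum_{k=s}^t\Gamma_kd_k.\tag{8}$$

The bracket lies in $[-\Gamma_s,\Gamma_s]$. The same identity holds with $(z^*,V^*,\Delta)$ in place of $(z,v,d)$.

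### Proof of Lemma 1

(a) A trial supplies an action only while its played charges total less than $1$, and each charge is at most $1$. So its played charges, together with a possible last proposal displaced by a launch, total at most $2$. In a period, all charged proposals come from one trial, and there is at most one launch. Hence $\sum\tilde d_t\le2$ and $\sum d_t\le3$.

In a period, $X$ starts at $0$, stays in $[0,1]$, and decreases by at most $4$ in total. So it increases by at most $5$, and $\sum|b_t-b_{t-1}|\le9$. We have $c_t=(\Gamma_t/\Gamma_{t_0})(b_t-b_{t-1})$, apart from an extra term of size at most $1$ at $t_0$. Thus $\sum|c_t|\le10$, and

$$\sum\Lambda_t\le10\sum_{\ell\ge2}\ell^{-8}<\tfrac14.$$

The stake $\beta$ is nonzero in at most $N_\ell$ periods, and $c$ is nonzero only in these and their successors. Each launch by the auditor ends one such period. This gives the counts of periods and blocks.

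Direct stakes are at most $1$. Suppose a trial launched at $\tau$ plays step $t$, and let $k=e(t)-e(\tau)$. There is no launch in $(\tau,t]$, so this interval meets at most $k+1$ periods. In each of them, $\prod(1-\Lambda_s)\ge\frac34$. Hence

$$R_t\le\ell^2(4/3)^{k+1}.\tag{9}$$

By (2), the stake has absolute value at most $\frac83\ell^2$.

(b) By (8), $|\sum_{k=s}^t\Gamma_kz_k|\le4\Gamma_s$ within a period. Write $b_t$ as the sum of its increments and exchange the order of summation. The direct account's partial gains are then at most $9\cdot4\le B_\ell$. Its blocks are finite.

Over steps played by one trial, $|\sum_{k=s}^t\Gamma_kz_k|\le3\Gamma_s$. The weights $R_t$ are nondecreasing. Set $R_{\tau-1}=0$. The same exchange, with (2) and (9), bounds the trial account's partial gains by

$$3\sum_s(R_s-R_{s-1})\frac{\Gamma_s}{\Gamma_\tau}\le3\sum_{k\ge0}2^{1-k}\ell^2(4/3)^{k+1}=24\ell^2.$$

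A sum starting in a later epoch is bounded in the same way by a tail of this series. So the partial gains converge. ∎

### Proof of Lemma 2

*Existence.* Fix $h_{<t}$ and the earlier forecasts. For a fixed record, the block structure does not depend on the candidate $(q,g)$. The charges, auditor variables and stakes at step $t$ are continuous in $(q,g)$, and so is $z_{t-1}$. The discontinuous tests, which end a trial or exhaust an auditor's $N_\ell$ periods, involve only earlier forecasts. The sign of a launch is part of the record.

By Lemma 1(a), $|S^-_{j,t}u_{j,t}|\le tB_\ell^2$. So the series for $U_t$ converges uniformly, and $U_t$ is continuous and uniformly bounded.

Given the record before step $t$, the outcomes of step $t$ have a distribution on a countable set. Each of its probabilities is continuous in $(q,g)$. By Scheffé's lemma, the distribution is continuous in total variation. By dominated convergence, $F$ is continuous.

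Brouwer's theorem gives a fixed point of

$$(q,g)\mapsto\operatorname{proj}_K\big(q+F(q,g),\ g+q\big),$$

where $\operatorname{proj}_K$ is Euclidean projection. At this point, $F_a(q,g)(y-q(a))\le0$ for all $a$ and all $y\in[0,1]$. Also $q\cdot(g'-g)\le0$ for every distribution $g'$. This is (4).

*The bound.* Let $\mu(h_{<t}):=\prod_{k<t}\mu(o_kr_k\mid h_{<k}a_k)$. The probability of a history and a compatible record is $\mu(h_{<t})$ times the record's weight. Let $y(h_{<t},a)\in[0,1]$ be the conditional mean of $(\gamma_tr_t+\Gamma_{t+1}v_{t+1})/\Gamma_t$ given $h_{<t}$ and $a_t=a$. Forecasts depend only on histories, so conditioning also on the record does not change this mean. By (4),

$$\mathbb E[U_tz_t]=\sum_{h_{<t},a}\mu(h_{<t})\,F_a(q_t,g_t)\,\big(y(h_{<t},a)-q_t(a)\big)\le0.$$

Let $S_{j,T}$ be the gain of account $j$ through step $T$. Expanding its square over blocks and using Lemma 1,

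$$S_{j,T}^2\le2N_\ell B_\ell^2+2\sum_{t\le T}S^-_{j,t}u_{j,t}z_t.$$

There are $2\ell$ accounts of level $\ell$. Therefore

$$\sum_jw_j\,\mathbb ES_{j,T}^2\le\sum_{\ell\ge2}4\ell^{-2}+2\sum_{t\le T}\mathbb E[U_tz_t]\le2.6.$$

Each $S_{j,T}$ converges as $T\to\infty$ by Lemma 1. Fatou's lemma finishes the proof. ∎

### Proof of Lemma 3

Take conditional expectations in the starred version of (8), and let its upper limit grow. This gives $\mathbb E[\langle\Delta\rangle_t\mid\mathcal I_t]\le1$. Expanding the square,

$$\langle\Delta\rangle_t^2\le\sum_{s\ge t}\frac{\Gamma_s}{\Gamma_t}\Delta_s\big(1+2\langle\Delta\rangle_{s+1}\big).$$

Conditioning the term $s$ on $\mathcal I_{s+1}$ gives the first bound.

By the starred version of (8) and $V^*_t-\Delta_t\in[0,1]$, the partial sums of $\sum_{s\ge t}(\Gamma_s/\Gamma_t)z^*_s$ have absolute value at most $1+\langle\Delta\rangle_{t+1}$. Their terms are orthogonal given $\mathcal I_t^+$, so

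$$\mathbb E\Big[\sum_{s\ge t}(\Gamma_s/\Gamma_t)^2(z_s^*)^2\Bigm|\mathcal I_t^+\Big]\le(1+\sqrt3)^2<8.$$

Within the epoch of $t$, we have $\Gamma_s/\Gamma_t>\frac12$. This gives the second bound. ∎

### Proof of Lemma 4

Fix $m\ge2$. Attribute each launch and each positive charge to the trial responsible for it. Split $\langle d+L\rangle_t$ according to whether that trial's level is at most $m$.

*Low levels.* There are at most $\sum_{\ell\le m}2\ell N_\ell$ such trials in all. Each adds at most $3$ to $\sum_s(d_s+L_s)$. Their part of $\langle d+L\rangle_t$ is therefore uniformly bounded and tends to $0$. By Hunt's lemma, so does its conditional expectation.

*High levels.* All expectations here are conditional on $h_{<t}$. Let $I$ consist of the steps from $t$ on in a single epoch, and let $n\le|I|$ be the number of launches in $I$. Then $I$ meets at most $n+1$ periods. So

$$\mathbb En=\mathbb E\sum_{s\in I}\Lambda_s\le\tfrac14(\mathbb En+1),\qquad\text{which gives }\mathbb E(n+1)\le\tfrac43.$$

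In the same way, the expected number of launches in $I$ of level above $m$ is at most $\frac43\cdot10\sum_{\ell>m}\ell^{-8}$.

Suppose a trial of level $\ell>m$ samples an action of charge $d$. The expected charge it then plays is at most

$$d\,\ell^{-d}\le\frac{1-\ell^{-d}}{\ln\ell}.$$

The numerator on the right is the probability of abandonment. At most $n+1$ trials are abandoned in $I$. So the expected high-level charge in $I$ is at most $4/(3\ln m)$.

Summing over epochs with (2), the high-level part has conditional expectation at most

$$\frac{16}3\Big(\frac1{\ln m}+10\sum_{\ell>m}\ell^{-8}\Big)$$

for every $t$. Let $m\to\infty$. ∎

### Proof of Lemma 5

Call random variables $\xi_\ell$ *small* if $\mathbb E|\xi_\ell|=O(\ell^{33})$. In that case $\sum_\ell\ell^{-35}|\xi_\ell|$ has finite expectation, so $\xi_\ell=o(\ell^{35})$ with probability 1. Put $D_t:=V^*_t-v_t$.

*Step 1: the mean gain of a trial.* Suppose the auditor launches a trial at $\tau$ with policy $\sigma'\in\{\sigma,g\}$. Let

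$$Y_\tau:=\sum_{t\text{ played by the trial}}R_t\frac{\Gamma_t}{\Gamma_\tau}z_t.$$

Let $\rho$ be the first step with $\sum_{\tau\le k<\rho}d_k\ge1$, or $\infty$ if there is none. Both $\rho$ and the residuals are functions of the history.

If the trial is in force at the start of a step $t>\tau$, it plays the action $a$ with conditional probability $\sigma'(a\mid h_{<t})\,\ell^{-d}(1-\Lambda_t)$. Here $d$ and $\Lambda_t$ are the values arising when it proposes $a$. At $t=\tau$ the last factor is absent. The weight $R_t$ cancels every factor except $\sigma'$. By induction on $t$, and then bounded convergence using Lemma 1(b), the conditional mean of $Y_\tau$ at the launch is

$$M_\tau:=\lim_{T\to\infty}\frac1{\Gamma_\tau}\mathbb E^{\sigma'}_\mu\Big[\sum_{\tau\le t<\min\{\rho,T\}}\Gamma_tz_t\Bigm|h_{<\tau}\Big].$$

Apply (8) to the sum. If $\rho\le T$, its charge term is at least $\Gamma_\rho$, which is at least all the discounted reward from $\rho$ on. If $\rho>T$, the omitted reward is at most $\Gamma_T$. Hence $M_\tau\ge V^{\sigma'}_\tau-v_\tau$. If $\sigma'=g$, there are no charges, and $M_\tau=V^g_\tau-v_\tau\le D_\tau$.

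Define $M_t$ by the displayed formula at every step with $c_t\ne0$, whether or not a launch occurs. Use $\sigma'=\sigma$ if $c_t>0$ and $\sigma'=g$ if $c_t<0$. Set $M_t=0$ if $c_t=0$. Then $M_t$ is known before line 2 of Algorithm 1, $|M_t|\le B_\ell$, and

$$c_tD_t\le c_tM_t+c_t^+(V^*_t-V^\sigma_t).\tag{10}$$

*Step 2: $\sum_tc_tM_t$ is small.* Let $J_t$ indicate a launch by this auditor, and let $S$ be the total gain of its trial account. Then

$$\ell^{-9}\sum_tc_tM_t=S-\sum_{t:J_t=1}\operatorname{sgn}(c_t)(Y_t-M_t)-\sum_t\big(J_t-\ell^{-9}|c_t|\big)\operatorname{sgn}(c_t)M_t.$$

A trial's gain is determined before the auditor's next launch. So the first sum on the right consists of at most $2N_\ell$ martingale differences, and its second moment is at most $2N_\ell B_\ell^2$. The second sum is also a sum of martingale differences. Its second moment is at most $B_\ell^2\,\mathbb E\sum_tJ_t\le2N_\ell B_\ell^2$. By Lemma 2, $\mathbb E|S|=O(\ell^{23.5})$. Multiplying by $\ell^9$ gives $\mathbb E|\sum_tc_tM_t|=O(\ell^{32.5})$.

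*Step 3: summation by parts.* The definitions of $z$ and $z^*$ give

$$\Delta_t-d_t=D_t-\frac{\Gamma_{t+1}}{\Gamma_t}D_{t+1}+z^*_t-z_t.$$

Only finitely many $\beta_t$ are nonzero, so

$$\sum_t\beta_t(\Delta_t-d_t)=\sum_tc_tD_t+\sum_t\beta_tz^*_t-\sum_t\beta_tz_t.\tag{11}$$

The last sum is the gain of the direct account, which is small by Lemma 2. The terms $\beta_tz_t^*$ are martingale differences, since $\beta_t\in[0,1]$ is $\mathcal I_t^+$-measurable. Apply Lemma 3 at the first step with $\beta_t\ne0$ in each of the at most $N_\ell$ periods that have one. This gives $\mathbb E(\sum_t\beta_tz^*_t)^2\le32N_\ell$, so this sum is small too.

*Step 4: proposals in place of executed actions.* The two agree except at launches. Replacing $\Delta_t-d_t$ by $\Delta_\mu(h_{<t},\tilde a_t)-\tilde d_t$ changes the left side of (11) by at most $2\sum_t\beta_tL_t$. Since $\beta_t$ is known before line 2 of Algorithm 1,

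$$\mathbb E\sum_t\beta_tL_t=\mathbb E\sum_t\beta_t\Lambda_t\le\sum_{k\ge2}10k^{-8}\min\{N_\ell,2N_k\}=O(\ell^{33}).$$

For the inequality, each of the $k$ auditors of level $k$ adds at most $10k^{-9}$ to $\sum\Lambda_t$ in a period. It does so in at most $2N_k$ periods, and $\beta$ is nonzero in at most $N_\ell$. So this change is small. Combining it with (10), (11) and Step 2 proves the lemma. ∎

### Proof of Lemma 6

*The environments.* Put $p_k:=1/(k+3)$. Let $t_k$ be the first step of $E_k$, and let $T_k$ be its last step with $y_t>0$. Choose $T'_k>T_k$ with $\Gamma_{T'_k}\le\Gamma_{T_k}/2$. Passing to a subsequence, we may assume that $\sum_{E_k}x_t\le\varepsilon p_k$ and $t_{k+1}>T'_k$. The number $W_k:=\Gamma_{T_k}-\Gamma_{T'_k}$ is at least $\Gamma_t/4$ for all $t\in E_k$.

For $t\in E_k$, let $\kappa_t=y_t$ if $k\in Z$, and $\kappa_t=x_t$ otherwise. In $\mu_{i,Z}$ the observations are constant. The reward at step $T_k$ is a coin that equals $1$ with probability

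$$\frac12-\sum_{t=t_k}^{T_k}\frac{\Gamma_t}{W_k}\kappa_t\mathbf 1\{a_t\ne i\}\ \ge\ \frac12-4\varepsilon\ \ge\ 0,$$

and equals $0$ otherwise. This reward is repeated through step $T'_k-1$. All other rewards are $0$. The coin has total discount weight $W_k$, so an action $a\ne i$ at step $t$ costs exactly $\Gamma_t\kappa_t$. The gaps are therefore as stated.

*A random choice of $Z$.* Suppose that $\pi$ is strongly asymptotically optimal in every $\mu_{i,Z}$. Put each $k$ in $Z$ independently with probability $p_k$. Let $\mathrm P_i$ be the joint law of $Z$ and the history of $\pi$ in $\mu_{i,Z}$. Let $\mathrm P_\circ$ be the law of the history when all the coins are fair.

Nothing observed before coin $k$ depends on whether $k\in Z$. So under $\mathrm P_i$, given the history and $a_{T_k}$, that coin equals $1$ with probability $(1-\zeta_k)/2$, where

$$0\le\zeta_k\le8(\varepsilon p_k+p_k\varepsilon)\le2p_k\le\tfrac12.$$

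Its likelihood ratio, fair against biased, has conditional second moment $(1-\zeta_k^2)^{-1}$. The likelihood ratios of $\mathrm P_\circ$ against $\mathrm P_i$ on finite histories thus form a martingale with second moments at most $\prod_k(1-4p_k^2)^{-1}<\infty$. It follows that $\mathrm P_\circ$ is absolutely continuous with respect to the history law under $\mathrm P_i$, for both $i$.

*The contradiction.* Let

$$G_{i,k}:=\mathbb E^\pi\Big[\sum_{t=t_k}^{T_k}\frac{\Gamma_t}{\Gamma_{t_k}}y_t\mathbf 1\{a_t\ne i\}\Bigm|h_{<t_k}\Big].$$

The observations and rewards from $t_k$ to $T_k-1$ are fixed. So $G_{i,k}$ is the same function of $h_{<t_k}$ in all these environments. If $k\in Z$, it equals the suboptimality of $\pi$ at $t_k$ in $\mu_{i,Z}$, by (1). Every action differs from $0$ or from $1$, so

$$G_{0,k}+G_{1,k}\ge\varepsilon/2.$$

By the assumption on $\pi$ and Fubini's theorem, $\mathrm P_i$-almost surely only finitely many $k\in Z$ have $G_{i,k}\ge\varepsilon/4$. Given $h_{<t_k}$ and $Z\cap\{1,\dots,k-1\}$, the event $k\in Z$ has probability $p_k$. Lévy's Borel–Cantelli lemma gives

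$$\sum_kp_k\mathbf 1\{G_{i,k}\ge\varepsilon/4\}<\infty\qquad\mathrm P_i\text{-almost surely}.$$

This is a statement about the history alone, so it holds $\mathrm P_\circ$-almost surely for both $i$. For each $k$, at least one of the two indicators is $1$. Adding the two series gives $\sum_kp_k<\infty$, a contradiction. ∎
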